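# A RANDOM MATRIX ANALYSIS OF LARGE DIMENSIONAL TRANSFER LEARNING WITHOUT CONCENTRATION ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the large dimensional law of the score of a least-squares transfer learning classifier for all class distributions whose one-dimensional projections are uniformly square integrable. The features may be arbitrarily dependent, and neither norms nor quadratic forms need to concentrate. The score behaves as an affine function of the test point plus a Gaussian noise whose variance is a quadratic form in that point, and both are given by closed deterministic equations. The known theorem for isotropic Gaussian mixtures is a special case. The integrability assumption cannot be relaxed to bounded covariances.

***Index Terms***— Random matrix theory; transfer learning; non-Gaussian data; central limit theorem.

## 1. INTRODUCTION

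Transfer learning uses a large *source* dataset to help classify a small *target* dataset. The data are often features computed by a pretrained network, and a single class may contain many sub-populations, each activating its own features at its own scale. A performance analysis should therefore assume as little as possible about the classes.

Building on [2], Couillet [1] considered a least-squares support vector machine (LS-SVM) trained on all classes with tunable labels. For a fixed number of classes $\mathcal N(\mu_a,I_p)$, his main theorem states that the score is asymptotically Gaussian with explicit mean and variance. Later analyses of related classifiers cover concentrated random vectors [3], linear factor mixtures [4] and, by the replica method, Gaussian scale mixtures [5]. Closest to our subject, Yaakoubi et al. [6] describe the score of convex classifiers as a projection of the test point plus a Gaussian noise of constant variance. They assume Lipschitz concentration of the data and take the asymptotic normality of the minimizer as a hypothesis (see also [7] for general regularizers). A recent transfer analysis with non-Gaussian entries [8] evaluates a Gaussian calibration of the error rather than the error itself.

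In the models of [1]–[6], the quadratic forms $x^\top Bx/p$ concentrate, at least given a scalar radius. We dispense with this property. For the LS-SVM of [1], we (i) obtain the law of the score for any number of classes under a condition on one-dimensional projections alone, with the normality proved rather than assumed, (ii) derive consequences for the choice of labels and regularization, and (iii) show that the constant variance description fails without concentration and that our condition cannot be dropped.

Equations of the type (3)–(5) below were obtained non-rigorously by Malzahn and Opper [9] for resampled Gaussian process regression. Equation (3) also describes the inversion bias of row sampling [10]. Our contribution is the limit theorem. Its proof uses leave-one-out martingales as in [11], and it controls their conditional variance by a second perturbation argument, in the spirit of [12].

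## 2. MODEL AND PRELIMINARIES

Let $X=[x_1,\ldots,x_n]\in\mathbb R^{p\times n}$ have independent columns, divided into classes $\mathcal C_1,\ldots,\mathcal C_k$ of sizes $n_1,\ldots,n_k$. For $i\in\mathcal C_a$, the vector $x_i$ has law $\mathcal L_a$ and label $y_i=\tilde y_a$. The test point $x$ is independent of $X$. Its law $\mathcal L_0$ may be that of a target class or of an unseen class. The laws, the labels and $k\le n$ may all depend on $p$.

For a fixed $\gamma>0$, the LS-SVM is

$$(\hat w,\hat b)=\operatorname*{argmin}_{w,b}\ \gamma\|w\|^2+\frac1p\|y-X^\top w-b1_n\|^2. \tag{1}$$

Let $P=I_n-\frac1n1_n1_n^\top$, $S=(\frac1pPX^\top XP+\gamma I_n)^{-1}$, $\alpha=SPy$ and $\bar x=\frac1nX1_n$. The score studied in [1] is

$$g(x)=\hat w^\top(x-\bar x)=\frac1p\alpha^\top X^\top(x-\bar x). \tag{2}$$

It is compared with a threshold $\xi$ to decide between two target classes $\mathcal C_{t_1}$ and $\mathcal C_{t_2}$. Shifting all labels by a constant leaves $g$ unchanged, so we center them: $1_n^\top y=0$. Then $g(x)=\hat w^\top x+\hat b$.

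We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. The bounded Lipschitz distance is $d_{BL}$, and $W_1,W_2$ are the Wasserstein distances. Population averages are denoted

$$\langle F(x,y)\rangle=\frac1p\sum_{i=1}^n\mathrm E\,F(x_i,y_i).$$

## 3. MAIN RESULTS

### 3.1. Technical Results

**Assumption 1 (Growth Rate)** *As $p\to\infty$, $n/p\to c_0\in(0,\infty)$ and $\max_a|\tilde y_a|$ remains bounded.*

**Assumption 2 (Projections)**

$$\lim_{K\to\infty}\ \sup_p\ \max_{0\le a\le k}\ \sup_{\|v\|=1}\mathrm E_{x\sim\mathcal L_a}\big[(v^\top x)^2\,1_{|v^\top x|>K}\big]=0 .$$

Assumption 2 holds as soon as $\mathrm E|v^\top x|^{2+\varepsilon}$ is uniformly bounded. For bounded means, it covers concentrated vectors, bounded linear images of i.i.d. variables with a fixed centered law of finite variance, and Gaussian scale mixtures with a fixed square integrable scale. Unlike concentration, it is preserved under arbitrary mixing of laws that obey a common bound.

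Three deterministic objects describe the score. The first is a matrix $\bar Q\succ0$, together with a weight function $\rho$:

$$\bar Q=\big(\gamma I_p+\langle\rho(x)xx^\top\rangle\big)^{-1},\qquad \rho(x)=\frac1{1+x^\top\bar Qx/p}. \tag{3}$$

The second is the weighted population regression $f(x)=\bar w^\top x+\bar b$, where

$$(\bar w,\bar b)=\operatorname*{argmin}_{w,b}\ \gamma\|w\|^2+\big\langle\rho(x)(y-w^\top x-b)^2\big\rangle. \tag{4}$$

The third is a symmetric matrix $V$ solving the linear equation

$$V=\bar Q\,\Big\langle\rho(x)^2\big[(y-f(x))^2+\sigma^2(x)\big]xx^\top\Big\rangle\,\bar Q,\qquad \sigma^2(x)=\frac1px^\top Vx. \tag{5}$$

**Theorem 1 (Asymptotics of $g(x)$)** *Let Assumptions 1 and 2 hold. Then (3)–(5) have unique solutions and $V\succeq0$. With $N\sim\mathcal N(0,1)$ independent of $x$, as $p\to\infty$:*

*(i) given the test point, the score is asymptotically Gaussian:*

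$$\mathrm E_x\,d_{BL}\Big(\mathrm{Law}(g(x)\mid x),\ \mathcal N\big(f(x),\sigma^2(x)\big)\Big)\to0;$$

*(ii) given the training set, its law is asymptotically deterministic:*

$$W_2\Big(\mathrm{Law}(g(x)\mid X),\ \mathrm{Law}\big(f(x)+\sigma(x)N\big)\Big)\to0\quad\text{in probability};$$

*(iii) if $k$ is bounded, (ii) holds uniformly over $\|\tilde y\|\le1$, so that the labels may be chosen from the data.*

The classical argument freezes the resolvent $Q$ and lets $x^\top Qx/p$ concentrate with respect to $x$. Here we freeze $x$ and let it concentrate with respect to $Q$. This is why the scalar parameters of earlier analyses become the functions $\rho(x)$ and $\sigma^2(x)$.

When the test law does concentrate, we obtain the form described in [6], for the square loss and with no hypothesis on the minimizer.

**Corollary 1** *Suppose also that $x^\top Bx/p-\mathrm E[x^\top Bx/p]\to0$ in probability, for $x\sim\mathcal L_0$ and every deterministic sequence $B$ of bounded norm. Then $\sigma^2(x)$ may be replaced by its mean in (i) and (ii).*

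The equations can be solved by hand for isotropic classes. Fix $k$ and $\tilde y$, and let class $\mathcal C_a$ have the law of

$$\mu_a+\tau\omega. \tag{6}$$

Here $\tau>0$ has a fixed law with $\mathrm E\tau^2=1$ and is independent of $\omega$. The law of $\omega$ may depend on $a$. It has zero mean and identity covariance, it satisfies Assumption 2, and $\|\omega\|^2/p\to1$ in probability.

As in [1], let $n_a/n\to c_a>0$, $c=[c_1,\ldots,c_k]^\top$, $P_c=\operatorname{diag}(c)-cc^\top$, $M=[\mu_1,\ldots,\mu_k]$ and $M^\top M\to\mathcal M$. Let $q$ be the unique positive solution of $\gamma q+c_0q\,\mathrm E[\tau^2\rho_\tau]=1$, where $\rho_\tau=(1+q\tau^2)^{-1}$. Set

$$\delta=q\,\mathrm E\rho_\tau,\quad \vartheta=\frac{\mathrm E[\tau^2\rho_\tau^2]}{(\mathrm E\rho_\tau)^2},\quad \lambda=c_0q^2\mathrm E[\tau^4\rho_\tau^2]<1,\quad R=(I_k+\delta c_0P_c\mathcal M)^{-1}.$$

**Corollary 2** *Under (6), for $x\sim\mathcal L_a$, the mean and variance of $g(x)$ given $X$ converge in probability to*

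$$m_a=\delta c_0\,\tilde y^\top RP_c\mathcal M(e_a-c),\qquad s^2=\frac{\delta^2}{1-\lambda}\,\tilde y^\top R\big(\vartheta c_0P_c+c_0^2P_c\mathcal MP_c\big)R^\top\tilde y,$$

*where $e_a$ is the $a$-th canonical vector. If $\omega$ is Gaussian, the limit law is that of $m_a+s\tau N$.*

Take $\tau=1$, and let $m(z)=(1-c_0-z-c_0zm(z))^{-1}$ be the Marčenko–Pastur transform. The equation for $q$ gives $\delta=1-\gamma m(-\gamma)$, and differentiating it in $\gamma$ gives $\delta^2/(1-\lambda)=m(-\gamma)-\gamma m'(-\gamma)$. For Gaussian $\omega$, this is Theorem 1 of [1]. The term $-c$, absent there, comes from the centering in (2) and shifts all classes equally.

### 3.2. Optimization of $\tilde y$

Let $\mathcal Q(t)=\mathrm P(N>t)$. If $1/\sigma(x)$ is bounded in probability, Theorem 1 gives

$$\mathrm P(g(x)>\xi\mid X)-\mathrm E\,\mathcal Q\Big(\frac{\xi-f(x)}{\sigma(x)}\Big)\to0$$

in probability. Since $f$ is linear and $\sigma^2$ quadratic in $\tilde y$, tuning the labels becomes a deterministic problem.

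This problem has a closed-form solution under (6) with Gaussian $\omega$. Let $\Delta=e_{t_1}-e_{t_2}$ and assume $\Delta^\top\mathcal M\Delta>0$. At the midpoint threshold, the limiting correct classification rate is $\mathrm E\,\mathcal Q\big((m_{t_2}-m_{t_1})/(2s\tau)\big)$. With $\eta=R^\top\tilde y$ and $c_*=c_0/\vartheta$,

$$\frac{(m_{t_1}-m_{t_2})^2}{s^2}=(1-\lambda)\frac{(\eta^\top P_c\mathcal M\Delta)^2}{\eta^\top(P_c\mathcal MP_c+P_c/c_*)\eta}.$$

By the Cauchy–Schwarz inequality, this ratio is maximized by

$$\tilde y=(I_k+\delta c_0\mathcal MP_c)(I_k+c_*\mathcal MP_c)^{-1}\mathcal M\Delta .$$

Its maximum is $(1-\lambda)\zeta(c_*)$, where

$$\zeta(u)=\Delta^\top\mathcal MP_c^{1/2}\big(u^{-1}I_k+P_c^{1/2}\mathcal MP_c^{1/2}\big)^{-1}P_c^{1/2}\mathcal M\Delta$$

has a positive derivative.

Suppose $\mathrm E\tau^4<\infty$ and let $\gamma\to\infty$. Then $q\to0$, $\lambda=O(q^2)$ and $\vartheta=1-2q\operatorname{Var}(\tau^2)+o(q)$. So whenever $\tau$ is not constant, every sufficiently large finite $\gamma$ strictly outperforms the limit $\gamma\to\infty$, which is optimal in [1]. A finite optimal regularization was observed for two classes in [5].

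### 3.3. Practical application

The laws $\mathcal L_a$ are unknown in practice, but the limit in Theorem 1 can be read off the training set. Let $g_{-i}$ be the score trained without $x_i$, and let $\bar y_{-i}$ be the mean of the remaining labels. The usual leave-one-out identity gives

$$g_{-i}(x_i)=y_i-\bar y_{-i}-\frac{\gamma\alpha_i}{\gamma S_{ii}-1/n}.$$

**Proposition 1** *Let Assumptions 1 and 2 hold, with $k$ bounded, $n_a/n\to c_a>0$ and $x\sim\mathcal L_a$. Uniformly over $\|\tilde y\|\le1$, the $d_{BL}$ distance between the empirical law of $(g_{-i}(x_i))_{i\in\mathcal C_a}$ and the law of $f(x)+\sigma(x)N$ tends to zero in probability.*

The proof combines Theorem 1 with the classical stability argument of [13].

## 4. EXAMPLES

In both examples, $k=2$, $n_1=n_2$, $\tilde y=[1,-1]^\top$, and class $a$ has the law of $[\tilde y_a,0,\ldots,0]^\top+\omega$. The noise $\omega$ has zero mean and identity covariance, so the first two moments are those of a model of [1]. The constants $q$ and $\delta$ are those for $\tau=1$.

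**The dependence of $\sigma^2$ on $x$ matters.** Take $p$ odd and $\omega_1\sim\mathcal N(0,1)$. Split the other coordinates into two halves $I_1$ and $I_2$. Let $j=1$ if $|\omega_1|$ is below its median, and $j=2$ otherwise. The coordinates in $I_j$ are i.i.d. $\mathcal N(0,2)$, and those in the other half are zero. This noise is sub-Gaussian and $\|\omega\|^2/p\to1$, so by Corollary 2 the score has the same limiting mean and variance as for Gaussian data.

By uniqueness, $\bar Q$ and $V$ commute with rotations within each half. Hence $V=\operatorname{diag}(V_{11},v_1I,v_2I)$, with $V_{11}=o(p)$ by (7) below. The proof of Corollary 2 shows that $\bar w_1\to m=\delta c_0/(1+\delta c_0)$. Averaging the diagonal of (5) over $I_j$ then gives

$$v_j\to v_j^\infty=\frac{c_0\delta^2}{1-c_0\delta^2}\Big((1-m)^2+m^2\,\mathrm E[\omega_1^2\mid j]\Big),\qquad v_1^\infty<v_2^\infty .$$

The limiting score is $\pm m+m\omega_1+\sqrt{v_j^\infty}\,N$. Its fourth cumulant is $6m^2\operatorname{Cov}(\omega_1^2,v_j^\infty)+3\operatorname{Var}(v_j^\infty)>0$. Thus $f(x)$ is Gaussian while the limiting score is not, which no Gaussian noise of constant variance can produce.

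**Bounded covariances are not enough.** Let $\omega$ have independent coordinates, all standard Gaussian except $\omega_1$. This coordinate equals $\pm\sqrt p$ with probability $1/(2p)$ each, and zero otherwise. The number $\Pi$ of training points with $\omega_1\ne0$ is asymptotically Poisson with mean $c_0$.

Let $u^\top$ be the first row of $X$ and let $W$ consist of the other rows. Minimizing (1) over all variables but $w_1$ leaves

$$\gamma w_1^2+\tfrac1p(y-w_1u)^\top H(y-w_1u),\qquad H=P\big(I_n+\tfrac1{\gamma p}PW^\top WP\big)^{-1}P .$$

The matrix $H$ is independent of $u$, has norm at most one, and is invariant in law under rotations fixing $1_n$. By the Marčenko–Pastur theorem, $\frac1n\operatorname{tr}H\to(1+q)^{-1}$. We may therefore replace $H$ by $P/(1+q)$ in the quadratic form, which gives

$$\hat w_1=\frac{c_0}{\gamma(1+q)+c_0+\Pi}+o_{\mathrm P}(1).$$

The two class means of the score differ by $2\hat w_1$, which remains random. No deterministic laws can satisfy Theorem 1(ii) for both classes.

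## 5. PROOFS

Constants $C$ do not depend on $p$. Every limit is uniform in $i$ and in the auxiliary deterministic parameters within their stated bounds, since the arguments apply to any sequence of choices. We abbreviate "uniformly integrable" to UI.

Assumption 2 has the following consequences for a vector $x$ with any of the laws $\mathcal L_a$:

- $\|\mathrm Exx^\top\|\le C$ and $\mathrm E\|x\|^2\le Cp$. By independence of the samples, also $\mathrm E\|\bar x\|^2\le C$.
- $(v^\top x)^2$ is UI whenever $v$ is independent of $x$ and $\|v\|\le C$.

We repeatedly use the fact that a UI variable, multiplied by a bounded variable tending to zero in probability, tends to zero in $L^1$.

### 5.1. The deterministic equations

For $\frac\gamma2I_p\preceq\Gamma\preceq2\gamma I_p$ and $G\succ0$, put

$$\rho_G(x)=(1+x^\top Gx/p)^{-1},\qquad A(G)=\langle\rho_G(x)xx^\top\rangle,\qquad F_\Gamma(G)=(\Gamma+A(G))^{-1}.$$

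Let $d(G,G')$ be the least $s\ge0$ such that $e^{-s}G\preceq G'\preceq e^sG$. This is Thompson's metric [14], for which the positive definite cone is complete. It is equivalent to the operator norm distance on $\{C^{-1}I_p\preceq G\preceq CI_p\}$, and $\sup_x|\rho_G(x)-\rho_{G'}(x)|\le d(G,G')$.

**Lemma 1** *(a) $F_\Gamma$ has a unique fixed point $\bar Q_\Gamma$. It satisfies $C^{-1}I_p\preceq\bar Q_\Gamma\preceq CI_p$, and $d(G,\bar Q_\Gamma)\le C\,d(G,F_\Gamma(G))$ for all $G\succ0$.*

*(b) With $\bar Q=\bar Q_{\gamma I_p}$, define on symmetric matrices*

$$\mathcal T(Y)=\big\langle\rho(x)^2(x^\top Yx/p)\,xx^\top\big\rangle,\qquad\mathcal D(Y)=\bar Q^{-1}Y\bar Q^{-1}-\mathcal T(Y).$$

*Then $\mathcal D$ is invertible and self-adjoint for the trace inner product. Its inverse preserves positive semidefiniteness, and $\|\mathcal D^{-1}(B)\|\le C\|B\|$.*

*Proof.* (a) Since $\|A(G)\|\le C$, there is a constant $\kappa<1$ with $A(G)\preceq\kappa(\Gamma+A(G))$. If $d(G,G')=s$, then $\rho_{G'}\ge e^{-s}\rho_G$, so that

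$$\Gamma+A(G')\succeq(1-\kappa+\kappa e^{-s})(\Gamma+A(G))\succeq e^{-\kappa s}(\Gamma+A(G)).$$

Exchanging $G$ and $G'$ shows that $F_\Gamma$ is a $\kappa$-contraction, and (a) follows.

(b) Self-adjointness is immediate. The linear map $\mathcal K(Y)=\bar Q\mathcal T(Y)\bar Q$ preserves order. Since $\mathcal T(\bar Q)=\langle\rho(1-\rho)xx^\top\rangle\preceq A(\bar Q)$, we have $\mathcal K(\bar Q)\preceq\kappa\bar Q$. Hence $\|\mathcal K^j(Y)\|\le C\kappa^j\|Y\|$, and $\mathcal D^{-1}(B)=\sum_{j\ge0}\mathcal K^j(\bar QB\bar Q)$. ∎

Problem (4) is strictly convex. Comparison with $(0,0)$ gives $\|\bar w\|\le C$. Write $r=y-f(x)$. The equation $\langle\rho r\rangle=0$, together with $\langle\rho\rangle\ge C^{-1}$ (Jensen's inequality), gives $|\bar b|\le C$. In particular $r^2$ is UI.

Equation (5) reads $\mathcal D(V)=\Omega$ with $\Omega=\langle\rho^2r^2xx^\top\rangle$. Since $\rho(x)\|x\|^2/p\le C$, we have $\operatorname{tr}\Omega\le Cp$. So $V$ exists, is unique and positive semidefinite, and

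$$\operatorname{tr}V=\operatorname{tr}\big(\Omega\,\mathcal D^{-1}(I_p)\big)\le Cp.$$

Diagonalizing $V$ shows that $\sigma^2(x)$ is a bounded multiple of a convex combination of squared projections. It is therefore UI.

Define $V_K$ in the same way, with $\min(r^2,K)$ in place of $r^2$. The same bounds give

$$\|V_K\|\le CK,\qquad V-V_K\succeq0,\qquad \tfrac1p\operatorname{tr}(V-V_K)\le C\langle(r^2-K)_+\rangle. \tag{7}$$

In particular $\|V\|=o(p)$.

### 5.2. Self-averaging

Let $\Gamma$ be as above, let $h$ be a deterministic vector of bounded norm, and let the labels be bounded but not necessarily centered. We call *ridge vector* the minimizer of

$$J(w)=w^\top\Gamma w-2h^\top w+\tfrac1p\|y-X^\top w\|^2.$$

It equals $w=Q(h+Xy/p)$ with $Q=(\Gamma+XX^\top/p)^{-1}$. Since $\|QX\|\le C\sqrt p$, we always have $\|w\|\le C$. Taking $y=0$ shows that $Qh$ is a ridge vector.

The subscript $-i$ denotes removal of sample $i$. Set

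$$r_i=y_i-x_i^\top w_{-i},\qquad\rho_i=(1+x_i^\top Q_{-i}x_i/p)^{-1},\qquad z_i=\rho_iQ_{-i}x_i/\sqrt p .$$

Then $r_i^2$ is UI and $\|z_i\|^2\le\|Q_{-i}\|\rho_i(1-\rho_i)\le C$. The Sherman–Morrison formula gives

$$w-w_{-i}=r_iz_i/\sqrt p,\qquad y_i-x_i^\top w=\rho_ir_i. \tag{8}$$

**Lemma 2** *Let $u=(w^1,\ldots,w^l)$, $l\le4$, be ridge vectors, each computed on a subset of a common pool of at most $2n$ independent samples satisfying Assumption 2. If $\Psi:\mathbb R^{lp}\to\mathbb R$ has gradient and Hessian of norm at most $C$, then $\operatorname{Var}\Psi(u)\to0$.*

*Proof.* Let $D_i=\sqrt p\,(\Psi(u)-\Psi(u_{-i}))$, and set $r_i^j=0$ if $w^j$ does not use sample $i$. The Efron–Stein inequality gives $\operatorname{Var}\Psi(u)\le\frac1p\sum_i\mathrm ED_i^2$.

By (8), $|D_i|\le C\sum_j|r_i^j|$, so $D_i^2$ is UI. Taylor's formula also gives

$$|D_i|\le\frac1{\sqrt p}\sum_j\Big(|r_i^j|\,|v_j^\top x_i|+C(r_i^j)^2\Big),\qquad v_j=Q^j_{-i}\nabla_j\Psi(u_{-i}).$$

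The vectors $v_j$ are bounded and independent of $x_i$, so $\mathrm E|D_i|\le C/\sqrt p$. With uniform integrability, this yields $\mathrm ED_i^2\to0$. ∎

### 5.3. The mean

Write $\rho^\Gamma=\rho_{\bar Q_\Gamma}$, and let $w^\Gamma$ minimize

$$\bar J(w)=w^\top\Gamma w-2h^\top w+\big\langle\rho^\Gamma(x)(y-w^\top x)^2\big\rangle.$$

**Lemma 3** *We have $\rho_i-\rho^\Gamma(x_i)\to0$ in probability and $\|\mathrm Ew-w^\Gamma\|\to0$. Moreover,*

$$\mathrm E[y_i-x_i^\top w]-\mathrm E\big[\rho^\Gamma(x_i)(y_i-x_i^\top w^\Gamma)\big]\to0,\qquad\mathrm E\min J-\min\bar J\to0. \tag{9}$$

*Proof.* Let $G=\mathrm EQ$. From $0\preceq Q_{-i}-Q\preceq Q_{-i}x_ix_i^\top Q_{-i}/p$ we get $\|\mathrm EQ_{-i}-G\|\le C/p$.

Lemma 2, with a linear $\Psi$, gives $\sup_{\|v\|\le K}\operatorname{Var}(v^\top Q_{-i}v)\to0$ for each $K$. Condition on $x_i$ and take $v=x_i/\sqrt p$, whose norm is bounded in probability. This shows that $\rho_i-\rho_G(x_i)\to0$ in probability.

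By (8), the normal equation is $\Gamma w=h+\frac1p\sum_i\rho_ir_ix_i$. For a unit vector $v$, the variable $r_iv^\top x_i$ is UI. So in taking expectations we may replace $\rho_i$ by $\rho_G(x_i)$, with an error $o(1)$ in norm. Also, $w_{-i}$ is independent of $x_i$, and $\|\mathrm Ew_{-i}-\mathrm Ew\|\le C/\sqrt p$. Therefore

$$(\Gamma+A(G))\,\mathrm Ew=h+\langle\rho_G(x)\,yx\rangle+o(1). \tag{10}$$

Apply (10) with $y=0$ and an arbitrary unit vector $h$. It gives $\|G-F_\Gamma(G)\|\to0$. Since $F_\Gamma(G)\succeq C^{-1}I_p$, Lemma 1 yields $d(G,\bar Q_\Gamma)\to0$. We may thus replace $\rho_G$ by $\rho^\Gamma$ throughout, which proves the first two claims.

The same replacements in $\mathrm E[\rho_ir_i]$ prove the first limit in (9). The second follows from the identity

$$\min J=-h^\top w+\frac1p\sum_iy_i(y_i-x_i^\top w)$$

and its analogue $\min\bar J=-h^\top w^\Gamma+\langle\rho^\Gamma y(y-x^\top w^\Gamma)\rangle$. ∎

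From now on, $w$ is the ridge vector with $\Gamma=\gamma I_p$, $h=0$ and labels $y^\circ=y-\bar b1_n$. For this choice, $w^\Gamma=\bar w$.

### 5.4. The covariance

**Lemma 4** $\|\operatorname{Cov}(w)-V/p\|_*\to0$.

*Proof.* Let $B$ be symmetric with $\|B\|\le1$, and put $Y=\mathcal D^{-1}(B)$. For $|t|$ below a small constant, let $\Gamma_t=\gamma I_p+tB$ and $G_t=\bar Q-tY$. Since $\rho(x)|x^\top Yx|/p\le C$,

$$\rho_{G_t}(x)=\rho(x)+t\rho(x)^2x^\top Yx/p+O(t^2) \tag{11}$$

uniformly in $x$ and $p$. Using $B+\mathcal T(Y)=\bar Q^{-1}Y\bar Q^{-1}$, we obtain in operator norm

$$F_{\Gamma_t}(G_t)^{-1}=\bar Q^{-1}+t\big(B+\mathcal T(Y)\big)+O(t^2)=G_t^{-1}+O(t^2).$$

By Lemma 1(a), $\rho^{\Gamma_t}$ also has the expansion (11).

Now define

$$\phi(t)=\min_v\ \gamma\|v\|^2+t(v-\bar w)^\top B(v-\bar w)+\tfrac1p\|y^\circ-X^\top v\|^2.$$

Define $\bar\phi(t)$ likewise, with the last term replaced by $\langle\rho^{\Gamma_t}(x)(y-\bar b-v^\top x)^2\rangle$. Lemma 3, with $\Gamma=\Gamma_t$ and $h=tB\bar w$, gives $\mathrm E\phi(t)-\bar\phi(t)\to0$.

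The objective defining $\bar\phi(t)$ is uniformly strongly convex, and its gradient at $\bar w$ is $O(t)$. Its minimum therefore differs from its value at $\bar w$ by $O(t^2)$. By (11) and the self-adjointness of $\mathcal D$,

$$\bar\phi(t)-\bar\phi(0)=\tfrac tp\operatorname{tr}(Y\Omega)+O(t^2)=\tfrac tp\operatorname{tr}(BV)+O(t^2).$$

On the other hand, taking $v=w$ gives $\phi(t)\le\phi(0)+t(w-\bar w)^\top B(w-\bar w)$. Hence

$$t\Big(\mathrm E\big[(w-\bar w)^\top B(w-\bar w)\big]-\tfrac1p\operatorname{tr}(BV)\Big)\ge-Ct^2-o(1).$$

Use both signs of $t$, let $p\to\infty$, and then let $t\to0$. The bracket tends to zero uniformly in $B$. We conclude by the duality of the operator and nuclear norms and by $\|\mathrm Ew-\bar w\|\to0$. ∎

### 5.5. Asymptotic normality

We use the martingale central limit theorem [15, Corollary 3.1] in the following form. If the increments of a martingale array are bounded by constants tending to zero, and the sum of their conditional variances converges in probability to a constant $v$, then their sum converges in law to $\mathcal N(0,v)$.

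**Lemma 5** *Let $Z=x^\top(w-\mathrm Ew)$. Then*

$$\mathrm E_x\,W_1\Big(\mathrm{Law}(Z\mid x),\ \mathcal N\big(0,x^\top\operatorname{Cov}(w)x\big)\Big)\to0.$$

*Proof.* Let $\mathrm E_i$ denote expectation given $x,x_1,\ldots,x_i$. Put $h=x/\sqrt p$ and $s_i=x_i^\top Q_{-i}h$. By (8),

$$Z=\frac1{\sqrt p}\sum_{i=1}^n(\mathrm E_i-\mathrm E_{i-1})U_i,\qquad U_i=\rho_ir_is_i=r_i\,x^\top z_i .$$

The test point is independent of $(r_i,z_i)$, the vector $z_i$ is bounded, and $r_i^2$ is UI. Hence $U_i^2$ is UI under the joint law of $(x,X)$. This is the reason no fourth moment is needed.

*Truncation.* Let $\chi$ be bounded with two bounded continuous derivatives, equal to the identity on $[-K,K]$, and such that $|\chi(t)|\le|t|$. Set

$$U_i^K=1_{\|h\|\le K}\,\rho(x_i)\chi(r_i)\chi(s_i),$$

and define $Z^K$ from $U_i^K$ as $Z$ is defined from $U_i$.

For fixed $K$, Lemma 3 shows that replacing $\rho(x_i)$ by $\rho_i$ changes $U_i^K$ by $o(1)$ in $L^2$. After this replacement, the variable is dominated by $|U_i|$. It equals $U_i$ unless $\max(\|h\|,|r_i|,|s_i|)>K$, an event of probability at most $C/K^2$. By uniform integrability and orthogonality of martingale increments,

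$$\lim_{K\to\infty}\limsup_{p\to\infty}\mathrm E(Z-Z^K)^2=0. \tag{12}$$

*Conditional variance.* Fix $K$ and a deterministic $x$ with $\|h\|\le K$; for other $x$, $Z^K=0$. The increments of $Z^K$ are $O(p^{-1/2})$. We have $U_i^K=\varphi_i(x_i,u)$, where $u=(w_{-i},Q_{-i}h)$ and

$$\varphi_i\big(x_i,(u_1,u_2)\big)=\rho(x_i)\,\chi(y_i^\circ-x_i^\top u_1)\,\chi(x_i^\top u_2).$$

Let $u'$ be obtained from $u$ by resampling $x_{i+1},\ldots,x_n$ independently. Given $x_1,\ldots,x_{i-1}$, the variables $u$, $u'$ and $x_i$ are independent, and $u'$ has the law of $u$. Thus

$$\mathrm E_{i-1}\Big[\big((\mathrm E_i-\mathrm E_{i-1})U_i^K\big)^2\Big]=\mathrm E_{i-1}\Psi_i(u,u'),$$

where $\Psi_i(u,u')=\operatorname{Cov}_{x_i}\big(\varphi_i(x_i,u),\varphi_i(x_i,u')\big)$.

Since $\|\mathrm Ex_ix_i^\top\|\le C$, the gradient and Hessian of $\Psi_i$ are bounded by a constant depending on $K$. The argument $(u,u')$ consists of four ridge vectors, so Lemma 2 gives $\max_i\operatorname{Var}\Psi_i(u,u')\to0$. The sum of the conditional variances of $Z^K$ therefore differs from its mean, $\operatorname{Var}(Z^K\mid x)$, by $o(1)$ in $L^1$.

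*Conclusion.* This mean is bounded, so we can apply the martingale central limit theorem along subsequences on which it converges. Second moments being bounded, the convergence holds in $W_1$. The sequence of points $x$ was arbitrary, so

$$\sup_xW_1\Big(\mathrm{Law}(Z^K\mid x),\ \mathcal N\big(0,\operatorname{Var}(Z^K\mid x)\big)\Big)\to0 .$$

Replacing $Z^K$ by $Z$ in both arguments changes this distance by at most $2\,\mathrm E[(Z-Z^K)^2\mid x]^{1/2}$. Now use (12). ∎

### 5.6. Proof of Theorem 1

*The intercept.* Let $H=(I_n+X^\top X/(\gamma p))^{-1}$, the matrix mapping labels to ridge residuals. Let $w'$ be the ridge vector defined like $w$ but with labels $1_n$, and let $r_i'$ be its leave-one-out residuals. The residuals of (1) sum to zero, so

$$\hat b-\bar b=\frac{1_n^\top Hy^\circ}{1_n^\top H1_n},\qquad g(x)=w^\top x+\bar b+(\hat b-\bar b)(1-x^\top w').$$

By Jensen's inequality, $\frac1n1_n^\top H1_n\ge(1+n\|\bar x\|^2/(\gamma p))^{-1}$, which is bounded away from zero in probability.

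By (9) and $\langle\rho r\rangle=0$, the numerator has mean $o(n)$. By the Schur complement formula, removing sample $i$ changes it by $\rho_ir_ir_i'$. Its deviation from its mean is thus $\sum_i(\mathrm E_i-\mathrm E_{i-1})[\rho_ir_ir_i']$. The variables $\rho_ir_ir_i'$ are UI. Truncating them at level $K$ bounds the $L^1$ norm of this sum by $K\sqrt n+n\varepsilon_K$, with $\varepsilon_K\to0$ as $K\to\infty$.

Hence $\hat b-\bar b\to0$ in probability, and we may replace $g(x)$ by $w^\top x+\bar b$ in (i) and (ii).

*Part (i).* Lemma 3 gives $\mathrm E|x^\top(\mathrm Ew-\bar w)|\to0$. Lemma 4 gives

$$\mathrm E\big|x^\top\operatorname{Cov}(w)x-\sigma^2(x)\big|\le C\|\operatorname{Cov}(w)-V/p\|_*\to0.$$

The claim now follows from Lemma 5.

*Part (ii).* Let $\varphi$ be bounded with two bounded continuous derivatives. Lemma 2 applies to $\Psi(w)=\mathrm E_x\varphi(w^\top x+\bar b)$, and (i) identifies its mean. So

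$$\Psi(w)-\mathrm E\varphi\big(f(x)+\sigma(x)N\big)\to0\quad\text{in probability}.$$

Since $\|w\|\le C$ and $\sigma^2(x)$ is UI, both laws being compared belong to one deterministic family with uniformly integrable second moments. Such a family is relatively compact for $W_2$. Convergence for a countable determining set of functions $\varphi$ therefore implies (ii).

*Part (iii).* The functions $g$ and $f$ are linear in $\tilde y$. The function $\sigma(x)$ is a seminorm in $\tilde y$, being the square root of a nonnegative quadratic form. Their norms in $L^2(\mathcal L_0)$ are at most $C(1+\|\bar x\|)\|\tilde y\|$. Both laws in (ii) are thus $W_2$-Lipschitz in $\tilde y$, with a constant bounded in probability. Apply (ii) on a finite net. ∎

### 5.7. Proofs of the corollaries and of Proposition 1

*Corollary 1.* Apply the hypothesis to $V_K$, and let $K\to\infty$ in (7). This gives $\sigma^2(x)-\mathrm E\sigma^2(x)\to0$ in probability, and in $L^1$ by uniform integrability. ∎

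*Corollary 2.* Let $G=(q^{-1}I_p+c_0\mathrm E[\rho_\tau]M\operatorname{diag}(c)M^\top)^{-1}$. It differs from $qI_p$ by a bounded matrix of rank at most $k$, so $\rho_G(x)-\rho_\tau\to0$ in probability. By uniform integrability, $\|F_{\gamma I_p}(G)-G\|\to0$. Lemma 1 then gives $\|\bar Q-G\|\to0$ and $\rho(x)-\rho_\tau\to0$ in probability.

Up to $o(1)$ in its coefficients, the objective (4) is therefore

$$q^{-1}\|w\|^2+c_0\mathrm E[\rho_\tau]\sum_ac_a(\tilde y_a-\mu_a^\top w-b)^2 .$$

With $\eta=R^\top\tilde y$, this yields $\bar w=\delta c_0MP_c\eta+o(1)$ and $\bar b=-\bar w^\top Mc+o(1)$. The formula for $m_a$ follows.

Let $v=\operatorname{tr}V/p$. Since $\|V\|=o(p)$, we have $\mathrm E[\sigma^2(x)\mid\tau]=\tau^2v+o(1)$. The bounded variable $\rho(x)^2x^\top\bar Q^2x/p$ equals $q^2\tau^2\rho_\tau^2+o_{\mathrm P}(1)$. Taking the trace of (5) gives

$$v=c_0q^2\mathrm E[\tau^2\rho_\tau^2]\,\eta^\top P_c\eta+\lambda(\|\bar w\|^2+v)+o(1).$$

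Hence $\|\bar w\|^2+v\to s^2$, which is the limiting variance by Theorem 1(ii). For Gaussian $\omega$, (7) gives $\sigma^2(x)=\tau^2v+o_{\mathrm P}(1)$, and $\bar w^\top\omega$ is Gaussian and independent of $\tau$. This gives the law $m_a+s\tau N$. ∎

*Proposition 1.* Comparing the objectives (1) with and without sample $j$ gives

$$\gamma\|\hat w-\hat w_{-j}\|^2\le\tfrac1p(y_j-x_j^\top\hat w_{-j}-\hat b_{-j})^2=O_{\mathrm P}(1/p).$$

Also $\|\bar x-\bar x_{-j}\|\to0$ in probability. So removing one sample changes the score at an independent point by $o_{\mathrm P}(1)$. The same holds starting from $n-1$ samples.

For bounded Lipschitz $\varphi$ and $i\in\mathcal C_a$, let $\epsilon_i=\varphi(g_{-i}(x_i))-\mathrm E_x\varphi(g_{-i}(x))$. For $j\ne i$, $\epsilon_i$ is within $o(1)$ in $L^1$ of a variable that does not depend on $x_j$, while $\epsilon_j$ has zero mean over $x_j$. Hence $\mathrm E\epsilon_i\epsilon_j\to0$, and

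$$\frac1{n_a}\sum_{i\in\mathcal C_a}\varphi(g_{-i}(x_i))-\mathrm E_x\varphi(g(x))\to0\quad\text{in probability}.$$

Theorem 1(ii) and tightness conclude for fixed $\tilde y$. Uniformity follows from linearity in $\tilde y$ and a finite net, as in part (iii). ∎

## 6. CONCLUDING REMARKS

The performance of the LS-SVM transfer classifier is predictable without Gaussianity, independence of features or concentration. Each training point enters with its own weight $\rho(x)$, and each test point receives its own noise level $\sigma(x)$. The theorem gives no convergence rate, and it is restricted to the square loss with fixed $\gamma>0$. Features of infinite variance, studied in [16], fall outside Assumption 2. Extending the argument to general convex losses is a natural next step.
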